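\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{fact}{Fact}
\newenvironment{sketch}{\begin{proof}[Proof sketch]}{\end{proof}}

\title{Iterated Second Price Auctions\\ With and Without Commitment to an Order of Sale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\def\arraystretch{1.2}

\begin{abstract}
Cavallo and Wilkens showed that GSP, viewed as an iterated second price
auction, cannot always reproduce the VCG result when click-through-rates are
not separable. They pointed to the order of sale as a possible remedy. We study
the auction in which slots really are sold one at a time, with fresh bids in
each round. Information is complete, and we consider pure subgame perfect
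equilibria in which every round is envy-free and no price is set by an
iteratively dominated overbid.

If a revenue-maximizing auctioneer chooses each slot only when its round
arrives, then the VCG result is always an equilibrium outcome, and for generic
click-through-rates it is the {\em only} one. This holds for any number of
slots. It also holds for non-quasilinear preferences, with minimum Walrasian
prices in place of VCG prices and an explicit nondegeneracy condition for
uniqueness.

If the order is fixed in advance, the guarantee can fail however the order is
chosen. We give six-slot instances, with click-through-rates arbitrarily close
to separable, in which no order supports the VCG result. When ads may be
ineligible for some slots, every efficient equilibrium of every order can earn
an arbitrarily small fraction of VCG revenue. Under our solution concept, the
fixed-order conjecture that Feldman, Lucier and Syrgkanis made for
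single-valued bidders therefore does not extend to general unit demand.
\end{abstract}

\section{Introduction} \label{sec:intro}

The theoretical case for the generalized second price (GSP) auction rests on
its envy-free equilibria: they are efficient, they raise at least the VCG
revenue, and one of them matches VCG exactly \citep{eos07,varian07}. The proofs
require that click-through-rates factor into a slot effect and an advertiser
effect. \citet{cw14} dropped this requirement and treated GSP as a sequence of
second price auctions run on a single bid per advertiser. They found that with
just two slots there may be no bids at all that produce the VCG result, and
they asked whether some other generalization of GSP keeps the classical
guarantees.

Their paper also suggests where to look. At VCG prices, each positive price is
held up by a bidder who is indifferent between that slot and her own
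assignment. If slots are sold so that this bidder is still present when she is
needed, in a {\em price support ordering}, second price auctions can charge VCG
prices. Cavallo and Wilkens use this in a one-shot mechanism that collects a
bid for every slot and then selects the order with the highest revenue.

In this paper we keep the revenue-maximizing choice of order but let the sale
unfold in time. Each round sells one slot and takes one number from each
advertiser. A bidder can now pass in one round in the hope of a bargain later,
and the auctioneer can try to profit from the distortions that this creates.
The outcome turns out to depend on whether the auctioneer is committed to an
order. Our statements concern complete information and {\em admissible}
equilibria: pure subgame perfect equilibria that are envy-free in every round
and whose prices are not set by iteratively dominated overbids.

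Our main positive result (Theorem~\ref{the:main}) is that an uncommitted
auctioneer who cares only about revenue implements VCG. The VCG result is
always an admissible outcome. For generic click-through-rates it is the only
one, and the equilibrium orders of sale are exactly the price support
orderings. The rules of the game never mention welfare, matchings or price
support. The theorem extends to bidders whose utility is not linear in money.
It assumes an informed auctioneer, but an uninformed one can delegate the
choice of order to a random advertiser. With $n$ advertisers and $m$ slots, the
unique outcome is then unchanged with probability at least $1-2m/n$
(Corollary~\ref{cor:delegate}).

Our main negative result (Theorem~\ref{the:fixed}) is that no fixed order can
give this guarantee. There are unit-demand instances in which, under every
order, each admissible equilibrium is inefficient or earns at most an
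$\epsilon$ fraction of VCG revenue. The exact VCG result is already out of
reach with six slots and decreasing click-through-rates that all lie in
$[1-\epsilon,1]$ (Corollary~\ref{cor:ctr}).

\subsection{Related work}

The view of GSP as a simplified sequence of second price auctions is developed
by \citet{milgrom10}. Work on non-separable click-through-rates after
\citet{cw14} includes algorithms for matching and pricing \citep{csw18} and
price of anarchy bounds \citep{elzayn21}, in both cases for one-shot auctions.

\citet{pst12} analyze complete-information sequential auctions by treating each
round as an auction with externalities, in the sense of \citet{jm96}. We take
this method and both of our refinements from them. They show that pure
equilibria of sequential first price auctions give unit-demand bidders at least
half of the optimal welfare, and that a sequential auction for a matroid basis
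yields the VCG outcome. \citet{fls13} ask whether a well-chosen order removes
the welfare loss. For single-valued unit-demand bidders, they conjecture that
some order supports the VCG outcome in an equilibrium that survives iterated
elimination of dominated strategies. We show that the analogous statement for
general unit demand fails for admissible equilibria. We do not settle the
single-valued case.

The closest earlier result is that of \citet{hm15}. For quasilinear unit-demand
buyers who obey an ``optimistic-conservative'' bidding restriction, they show
that sequential first price auctions with a suitable selling rule yield the
minimum Walrasian equilibrium. Their model allows the order to change off the
equilibrium path, so the idea that a {\em prescribed} adaptive order can
recover VCG is theirs. In Theorem~\ref{the:main} the order is instead chosen by
a self-interested player. We must therefore bound what she can earn from every
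choice, including choices that lead to inefficient play, and we do so without
quasilinearity. Theorem~\ref{the:fixed} shows that adaptivity cannot be
dropped. The effect of a fixed order on revenue has also been studied for
budget-constrained bidders \citep{bk01,pitchik09}.

Finally, we use the structure of minimum Walrasian prices
\citep{leonard83,dg85,ajm10}. Our Lemmas~\ref{lem:bargain}
and~\ref{lem:compare} are counting arguments of a kind that is standard in that
literature.

\section{Preliminaries} \label{sec:prelim}

A {\em market} $M$ consists of a set $I$ of $n$ bidders and a set of $m$ slots.
Each bidder takes at most one slot. Bidder $i$ has utility $u_i(j,t)$ for slot
$j$ at the per-impression price $t$, and utility $0$ for receiving nothing. We
assume that $u_i(j,\cdot)$ is a continuous, strictly decreasing map of
$\mathbb{R}$ onto $\mathbb{R}$. The market is {\em quasilinear} if
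$u_i(j,t)=v_{i,j}-t$. Sponsored search is the case $v_{i,j}=\alpha_{i,j}v_i$,
with click-through-rates $\alpha_{i,j}$ and per-click values $v_i>0$. The
general model also covers, for example, soft budgets and advertisers who
disagree with the platform's click estimates.

A {\em submarket} is obtained by deleting bidders and slots. We write $M-l-j$
for $M$ without bidder $l$ and slot $j$. The symbol $l=0$ means ``nobody,'' so
$M-0-j$ is $M-j$.

A bidder {\em demands} an option (a slot, or nothing) at prices $p$ if it
maximizes her utility. A {\em Walrasian equilibrium} $(\mu,p)$ is an assignment
together with nonnegative prices, such that every bidder gets an option she
demands and every unassigned slot has price zero. We call a slot {\em priced}
if its price is positive.

\begin{fact}[\citealp{quinzii84,dg85}; see \citealp{ajm10}, Theorems 1 and 4]
\label{fact}
Every market has a Walrasian equilibrium whose prices are coordinatewise
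minimum. An equilibrium has these prices if and only if, for every nonempty set
$X$ of priced slots, at least $|X|+1$ bidders demand some slot in $X$.
\end{fact}

We call such an equilibrium a {\em minimum-price outcome} and write $p(M)$,
$U_i(M)$ and $R(M)$ for its prices, utilities and revenue. In a quasilinear
market it is the {\em VCG result}: an efficient allocation with VCG payments
\citep{leonard83}.

\begin{definition}[Price support, after \citealp{cw14}]
Fix a minimum-price outcome. A {\em price support forest} gives each priced
slot $j$ a {\em supporter} $s(j)$, who demands $j$ but does not hold it, so
that passing repeatedly from a slot to the slot of its supporter never cycles.
A {\em leaf} is a slot that is unassigned or whose holder supports no slot. A
{\em price support ordering} sells each priced slot before the slot, if any, of
its supporter.
\end{definition}

Such a forest always exists. As long as the set $X$ of priced slots without a
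supporter is nonempty, Fact~\ref{fact} gives a bidder who demands a slot in $X$
and holds none, and we make her its supporter. Every forest on a nonempty set
of slots has a leaf.

Let $D_i$ be the set of options that $i$ demands at minimum prices. Each priced
slot is demanded by someone other than its holder, so
\begin{equation} \label{eq:count}
\sum_{i} (|D_i|-1) \;\geq\; \text{the number of priced slots}.
\end{equation}

\begin{definition}[Nondegenerate market]
A market is {\em nondegenerate} if (\ref{eq:count}) is an equality in the
market and in all of its submarkets.
\end{definition}

In a nondegenerate market the only indifferences are those of the forest. For
any positive per-click values, almost all click-through-rates give a
nondegenerate market (Lemma~\ref{lem:generic}).

\begin{definition}[Sequential auction]
While slots remain, a round is played as follows:
\begin{enumerate}[itemsep=0pt]
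\item The auctioneer names a remaining slot $j$.
\item Each remaining bidder submits a nonnegative bid for $j$ or abstains.
\item The highest bidder wins $j$, pays the second-highest bid (zero if there
is none), and leaves. Ties are broken by any fixed rule. If everyone abstains,
$j$ stays empty and is not offered again.
\end{enumerate}
In the {\em uncommitted game} the auctioneer is a player who maximizes total
revenue. In a {\em fixed-order game} slots are named in an order announced at
the start.
\end{definition}

Bids are stated per impression, so a per-click bid $b$ stands for
$\alpha_{i,j}b$. All players know the market. Throughout, we consider pure
subgame perfect equilibria in which play depends only on the slots named so far
and on who won them.

Fix such an equilibrium and a round that sells $j$. Let $V_{k,l}\geq0$ be the
utility that bidder $k$ goes on to obtain if $l\neq k$ wins the round, where
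$l=0$ is allowed. Her {\em willingness to pay against $l$} is the number
$w_{k,l}$ with
\[ u_k(j,w_{k,l})=V_{k,l}. \]
Let $l$ be the actual winner and $q$ the price, with $l=0$ and $q=0$ if the
slot stays empty. The {\em runner-up} is the bidder (possibly $0$) who would
win if $l$ abstained. Since abstaining is an option, every equilibrium
satisfies
\begin{enumerate}[label=(E\arabic*)]
\item If $l\neq0$ and $k$ is the runner-up, then $q\leq w_{l,k}$.
\end{enumerate}
Call a nonempty set $A$ of bidders {\em credible at $q$} if every $k\in A$ has
$w_{k,h}\geq q$ for some other $h\in A$.

\begin{definition}[Admissible equilibrium]
An equilibrium is {\em admissible} if every round, on or off the equilibrium
path, also satisfies:
\begin{enumerate}[label=(E\arabic*),start=2,itemsep=0pt]
\item {\em Envy-freeness:} $w_{k,l}\leq q$ for every remaining bidder $k\neq l$.
\item {\em Credibility:} if $q>0$, the runner-up belongs to a set that is
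credible at $q$.
\end{enumerate}
\end{definition}

Condition (E2) says that no loser would like to win at the price paid. As in
the theory of GSP, it rules out low prices sustained by a winner's intimidating
bid. It holds automatically in a first price auction \citep{pst12}.

Condition (E3) excludes only price-setting bids that iterated elimination of
weakly dominated bids can remove from the round. Indeed, if the runner-up is in
no credible set, there is a list $k_1,k_2,\ldots$ ending with her in which each
bidder has willingness below $q$ against every bidder not listed earlier. Take
$q_1<q_2<\cdots$ just below $q$. Bids of $k_1$ above $q_1$ are weakly dominated
by $q_1$. Once they are removed, the same is true of bids of $k_2$ above $q_2$,
and so on.

Every fixed-order game has an admissible equilibrium (Lemma~\ref{lem:exist}),
so our negative results are not vacuous.

\section{An uncommitted auctioneer} \label{sec:uncommitted}

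\subsection{The VCG result is the generic equilibrium outcome}

We begin with an instance from \citet{cw14}, shown in Table~\ref{tab:two}. They
prove that a single bid per advertiser cannot give the VCG result here, in
either order of sale.

\begin{table}[h!]\centering
\begin{tabular}{c|c|c|c}
bidder & value & $\alpha_{i,1}$ & $\alpha_{i,2}$\\ \hline
1 & 1 & 0.9 & 0.5\\
2 & 1 & 0.5 & 0.4\\
3 & 1 & 0.6 & 0.1
\end{tabular}
\caption{\label{tab:two} The VCG prices are $0.6$ and $0.2$. Bidder 3 supports
slot 1, and bidder 1 supports slot 2.}
\end{table}

If slot 1 is sold first, bidder 1 buys it for $0.6$ and leaves, and slot 2
fetches only $0.1$. If slot 2 is sold first, bidder 1 expects utility $0.3$
from waiting and so offers $0.5-0.3=0.2$. Bidder 2 wins at that price, and slot
1 then sells for $0.6$. The auctioneer prefers the second order, which gives
the VCG result. This is no accident.

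\begin{theorem}[VCG without commitment] \label{the:main}
Consider the uncommitted game on any market $M$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Some admissible equilibrium yields a minimum-price outcome.
\item If $M$ is nondegenerate, all admissible equilibria yield the same
minimum-price outcome, and their orders of sale are exactly the price support
orderings.
\end{enumerate}
In particular, in sponsored search the VCG result is always an admissible
outcome, and for almost all click-through-rates it is the only one.
\end{theorem}

\begin{sketch}
By induction, the rest of the game yields minimum-price outcomes, so
$V_{k,l}=U_k(M-l-j)$. The central step is that no set of bidders is then
credible at any price above $p_j(M)$. The reason is that removing one slot can
push at most one bidder out of the market. Any group therefore has a member
whose win leaves the others better off than buying $j$ at the inflated price.

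This caps the current price. Envy-freeness then ensures that the bidder who
should have won $j$ is unharmed, whoever actually wins, and this caps all later
prices. So no choice of slot earns more than $R(M)$. In a nondegenerate market,
a leaf must go to its proper holder and earns exactly $R(M)$, while any other
choice destroys an indifference that some later price needs. The full proof is
in the Appendix.
\end{sketch}

Suppose click-through-rates are separable, with $n>m$, distinct positive slot
effects and distinct quality-weighted values. The forest is then a path in
which the bidder ranked $j+1$ supports slot $j$. The auctioneer sells from best
to worst, and the price-setting bids are those of the lowest envy-free
equilibrium of \citet{eos07}. The order that GSP imposes is thus the one that
the auctioneer would have chosen.

\subsection{An uninformed auctioneer}

Complete-information models of sponsored search usually assume that advertisers
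know each other's values but that the platform does not. Since
Theorem~\ref{the:main} asks only that the order be chosen by someone who likes
revenue, the platform can hand the job to an advertiser.

\begin{corollary} \label{cor:delegate}
Let $M$ be nondegenerate. Choose a bidder uniformly at random, bar her from
bidding, let her name the slot in each round, and pay her any fixed positive
share of revenue. With probability at least $1-2m/n$ over this choice, every
admissible equilibrium yields the allocation and prices of the minimum-price
outcome of $M$.
\end{corollary}

\begin{proof}
At most two bidders demand each slot. By Fact~\ref{fact}, deleting a bidder who
demands no slot leaves the minimum-price outcome unchanged. Apply
Theorem~\ref{the:main} to the market without the chosen bidder.
\end{proof}

\section{A fixed order of sale} \label{sec:fixed}

All markets in this section are quasilinear. A blank table entry means that the
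ad is ineligible for the slot, which we model as value $-1$.

\subsection{Commitment can reward inefficiency}

The revenue cap behind Theorem~\ref{the:main} comes from the lack of
commitment. This can be seen in a version of the inefficiency example of
\citet{pst12}.

\begin{table}[h!]\centering
\begin{tabular}{c|c|c|c}
bidder & slot 1 & slot 2 & slot 3\\ \hline
$r$ & $\delta$ & & \\
1 & 10 & 10 & \\
2 & & 10 & 10\\
3 & & & 1
\end{tabular}
\caption{\label{tab:three} For $0<\delta<1$, every VCG price is $\delta$.}
\end{table}

\begin{observation}
In Table~\ref{tab:three}, VCG revenue is $3\delta$. Under the order $1,3,2$,
every admissible equilibrium is inefficient and earns at least $1$.
\end{observation}

\begin{proof}
Suppose $r$ wins slot 1. Bidder 1 will then pay up to $10$ for slot 2, so
bidder 2 takes slot 3 at price $1$, and bidder 1 gets slot 2 for free. In the
first round we therefore have $w_{1,r}=0$ and $w_{r,1}=w_{r,0}=\delta$, so $r$
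does win. Welfare is $20+\delta<21$.
\end{proof}

An uncommitted auctioneer cannot earn this revenue. Her threat to sell the
remaining slots in the order $3,2$ need not be carried out, and bidder 1 passes
only because she counts on it.

\subsection{No fixed order may support the VCG result}

One might hope that an auctioneer who {\em wants} the VCG result could simply
announce a price support ordering. The difficulty is that after a deviation,
the rest of that order need not be a price support ordering for the market that
remains.

\begin{theorem}[Every fixed order can fail] \label{the:fixed}
Let $N\geq1$ and $0<\delta<1/4$. The market of Table~\ref{tab:main} has VCG
revenue $N+5$, with every slot priced at $1$. Under every fixed order, every
efficient admissible equilibrium sells each of the slots $z_1,\ldots,z_N$ for
at most $2\delta$. Consequently:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
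\item With $N=1$ (six slots and seven bidders), no order has an admissible
equilibrium with the VCG result.
\item For each $\epsilon>0$, if $N$ is large and $\delta$ is small, every
admissible equilibrium of every order is inefficient or earns at most
$\epsilon$ times the VCG revenue.
\end{enumerate}
\end{theorem}

\begin{table}[h!]\centering
\begin{tabular}{c|c|c|c|c|c|c}
bidder & slot 1 & slot 2 & slot 3 & slot 4 & slot 5 & slots $z_1,\ldots,z_N$\\ \hline
$r$ & 1 & & & & $2\delta$ & \\
1 & 10 & 10 & & 5 & & \\
2 & & 10 & 10 & & & \\
3 & & & 2 & 2 & & \\
4 & $10-\delta$ & & & 10 & 10 & \\
5 & & & & & 10 & 10 for each\\
$a_t$ \ ($1\leq t\leq N$) & & $10-2\delta$ & & & & 10 for $z_t$ only
\end{tabular}
\caption{\label{tab:main} The efficient allocation gives slot $i$ to bidder $i$
and $z_t$ to $a_t$. Prices are supported along
$r\to1\to2\to3\to4\to5\to z_t$.}
\end{table}

\begin{sketch}
For $z_t$ to fetch more than $2\delta$, the whole chain of supporters must be
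in place. So $z_t$ must precede slots $5,4,3,2,1$, in that order. Now let $a_t$
pass, so that bidder 5 takes $z_t$. Bidder 4 then lets $r$ have slot 5, because
this removes $r$ from the contest for slot 1. Bidders 1 and 2, facing
determined rivals for slots 1 and 2, buy slots 4 and 3 instead. This leaves
slot 2 to $a_t$ for free, so she will pay at most $2\delta$ for $z_t$. The
Appendix shows that every step is forced.
\end{sketch}

Part (a) does not depend on ineligible ads or on disagreement about which slots
are best.

\begin{corollary} \label{cor:ctr}
For every $\epsilon>0$ there is a sponsored search instance with six slots,
equal per-click values, and strictly decreasing click-through-rates in
$[1-\epsilon,1]$, in which no fixed order has an admissible equilibrium with
the VCG result.
\end{corollary}

The proof, in the Appendix, adds a large premium to each slot and uses only
(E1)--(E3). First price equilibria satisfy (E1) and (E2), and the premium
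deters winners from buying again. The instance therefore also applies to the
sequential first price auction of \citet{fls13}, with (E3) as the dominance
refinement and play depending only on past winners.

\section{Conclusion} \label{sec:conc}

Separability is not needed for a sequence of second price auctions to reproduce
VCG. Under complete information and admissible play, it is generically enough
that bids are renewed in each round and that the next slot is chosen, when its
turn comes, by someone who wants revenue. The order cannot in general be
settled beforehand. Several questions remain:

\begin{itemize}[itemsep=0pt]
\item Does some fixed order support the VCG result when bidders are exactly
single-valued, as \citet{fls13} conjecture?
\item Does every quasilinear unit-demand market have a fixed order with an
efficient admissible equilibrium, if revenue is ignored?
\item How much of Theorem~\ref{the:main} survives when advertisers are
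uncertain about each other's values?
\end{itemize}

\section*{Appendix}

\subsection*{Proofs for Section \ref{sec:prelim}}

\begin{lemma} \label{lem:generic}
The value matrices of degenerate quasilinear markets lie in a finite union of
hyperplanes.
\end{lemma}

\begin{proof}
Fix a submarket, an assignment $\mu$ and a forest. There are finitely many such
choices. The equations $p_j=v_{s(j),j}-U_{s(j)}$ and
$U_k=v_{k,\mu(k)}-p_{\mu(k)}$ express all prices and utilities as signed sums
of the entries $v_{s(j),j}$ and $v_{k,\mu(k)}$. A further indifference of a
bidder $k$ toward a slot $x$ is a linear equation in which $v_{k,x}$ appears
exactly once. An indifference of a winner $k$ toward receiving nothing is the
equation $v_{k,\mu(k)}=p_{\mu(k)}$, whose right side does not involve $k$'s
values because the forest is acyclic. Both equations are nontrivial.
\end{proof}

The next lemma adapts the ascending argument of \citet{pst12}.

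\begin{lemma} \label{lem:exist}
Every fixed-order game has an admissible equilibrium.
\end{lemma}

\begin{proof}
By backward induction it suffices to treat one round with given numbers
$w_{k,l}$. Let $q$ be the largest positive price at which some set is credible,
or $0$ if there is none. If $q>0$, choose $l,k$ in such a set with
$w_{l,k}\geq q$. Otherwise let $l=k=0$.

While some bidder $h$ has $w_{h,l}>q$, replace $(l,k)$ by $(h,l)$. When $q>0$,
adding $h$ to the credible set keeps it credible. The process stops, since a
repetition would give a set that is credible above $q$. Now let $l$ bid above
$q$, let $k$ bid $q$, and let everyone else abstain (``nobody'' places no bid).
Conditions (E1)--(E3) hold, and (E1) and (E2) rule out every deviation.
\end{proof}

\subsection*{Proofs for Section \ref{sec:uncommitted}}

We first prove two lemmas that compare equilibria of different markets.

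\begin{lemma} \label{lem:bargain}
Let $p$ be nonnegative prices for the slots of a market $M'$, and let $k$ be
one of its bidders. Suppose the priced slots can be matched to distinct bidders
of $M'$ other than $k$, each of whom demands her slot at $p$. Then $U_k(M')$ is
at most the utility of $k$'s best option in $M'$ at prices $p$.
\end{lemma}

\begin{proof}
Let $Y$ be the set of slots that are strictly cheaper at $p(M')$ than at $p$.
They are priced at $p$, and the $|Y|$ bidders matched to them are strictly
better off at $p(M')$. Each of these bidders must therefore hold a slot of $Y$
in a minimum-price outcome of $M'$. This leaves no slot of $Y$ for $k$.
\end{proof}

\begin{lemma} \label{lem:compare}
Let $(\mu,p)$ be a Walrasian equilibrium of a market, with utilities $W_i$, and
let $M'$ be a submarket. Suppose $U_i(M')\geq W_i$ for each bidder $i$ of $M'$
whose slot under $\mu$ has been deleted. Then $p(M')\leq p$ on the slots of
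$M'$, and $U_k(M')\geq W_k$ for every bidder $k$ of $M'$.
\end{lemma}

\begin{proof}
Let $L$ be the set of bidders of $M'$ with $U_k(M')<W_k$, and let $X$ be the
set of slots of $M'$ with $p_x(M')>p_x$. A member of $L$ has $W_k>0$, so she
holds a slot under $\mu$. By hypothesis that slot is in $M'$, and it must have
become more expensive. Hence $|L|\leq|X|$.

Every bidder who demands a slot of $X$ at $p(M')$ is in $L$. If $X$ were
nonempty, Fact~\ref{fact} would give $|L|\geq|X|+1$. So $X$ and $L$ are empty.
\end{proof}

For the rest of this subsection, fix a minimum-price outcome $(\mu,p)$ of $M$
and a price support forest. The next lemma is the price cap.

\begin{lemma} \label{lem:cap}
Let $j$ be a slot and let $t>p_j$. There is no nonempty set $A$ of bidders in
which every $k\in A$ has $u_k(j,t)\geq U_k(M-l-j)$ for some other $l\in A$.
\end{lemma}

\begin{proof}
Suppose there is such a set, and let each $k$ point to one such $l$. By passing
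to a cycle, we may assume that every member of $A$ is also pointed to. Fix
$t'\in(p_j,t)$, and put $o_k=u_k(j,t')$ for $k\in A$. Then
\[ 0\leq u_k(j,t)<o_k<U_k(M). \]

Modify $M-j$ by raising the utility of receiving nothing to $o_k$ for each
$k\in A$. Up to additive constants this is again a market, so it has a
Walrasian equilibrium $(\mu',p')$. Let $W_k$ be the utilities in that
equilibrium, and define
\[ L=\{k: W_k<U_k(M)\}, \qquad X=\{x\neq j: p'_x>p_x\}. \]
Under $\mu$, each member of $L$ holds a slot in $X\cup\{j\}$, so
$|L|\leq|X|+1$. Under $\mu'$, each slot of $X$ is priced and is held by a
member of $L$. Thus $\mu'$ leaves at most one member of $L$ unassigned. An
unassigned member of $A$ is in $L$, because $o_k<U_k(M)$. So at most one member
of $A$ is unassigned.

Let $l$ be that member, or any member of $A$ if there is none. The other
members hold slots, so $(\mu',p')$ remains an equilibrium when their utility
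for nothing is reset to zero. Now delete $l$, which gives exactly the market
$M-l-j$. Lemma~\ref{lem:compare} shows that, for every $k\in A\setminus\{l\}$,
\[ U_k(M-l-j)\geq W_k\geq o_k>u_k(j,t). \]
Hence nobody points to $l$, a contradiction.
\end{proof}

We will use the following operation. To {\em release} a bidder, take away her
slot. If that slot is priced, give it to its supporter. If the supporter's old
slot is priced, give that to its supporter, and so on. Since the forest is
acyclic, this ends with every priced slot matched to a bidder who demands it,
none of whom is the released bidder. Apart from her, only supporters are moved.

\begin{lemma} \label{lem:support}
Let $i$ be the holder of slot $j$, with $i=0$ if $j$ is unassigned.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $p(M-i-j)\leq p$, and $U_h(M-i-j)\geq U_h(M)$ for all $h\neq i$. If $j$
is a leaf, all of these are equalities.
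\item If $p_j>0$ and $k=s(j)$, then $U_k(M-i-j)=U_k(M)$ and
$U_i(M-k-j)\leq U_i(M)$.
\item If $p_j=0$ and $i\neq0$, then $U_i(M-j)\leq U_i(M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The inequalities follow from Lemma~\ref{lem:compare}. The restriction of
$(\mu,p)$ is an equilibrium of $M-i-j$, and if $j$ is a leaf, every remaining
priced slot keeps its supporter. By acyclicity, any nonempty set $X$ of priced
slots contains one whose supporter holds no slot of $X$. She and the holders
of $X$ are $|X|+1$ bidders. By Fact~\ref{fact} the restricted prices are
minimum.

(ii) Release $i$, which gives $j$ to $k$. The other priced slots are now
matched to bidders other than $i$ and $k$. Apply Lemma~\ref{lem:bargain} to $k$
in $M-i-j$ and to $i$ in $M-k-j$, and combine the first bound with (i).

(iii) Apply Lemma~\ref{lem:bargain} to $i$ in $M-j$, using the matching $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:main}(a)]
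We use induction on the number of slots, the case of no slots being trivial. In
each market with fewer slots, fix an admissible equilibrium that yields a
minimum-price outcome, and use these as continuations. When $j$ is named, we
then have $V_{k,l}=U_k(M-l-j)$. We specify the bids for each $j$.

If $j$ is unassigned, everyone abstains. A bidder $h$ who took the slot would
get $u_h(j,0)\leq U_h(M)\leq U_h(M-j)$, so the round is an equilibrium and
satisfies (E2).

If $j$ has a holder $i$, she bids above $p_j$. If $p_j>0$, the supporter
$k=s(j)$ bids $p_j$. Everyone else abstains. For each $h\neq i$,
Lemma~\ref{lem:support}(i) gives
\[ u_h(j,p_j)\leq U_h(M)\leq V_{h,i}. \]
This is (E2), and it shows that no loser gains by outbidding $i$. No other
deviation by a loser changes the winner. By parts (ii) and (iii), $i$ does not
gain by giving up the slot. If $p_j>0$, part (ii) gives $w_{k,i}=p_j$ and
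$w_{i,k}\geq p_j$, so $\{i,k\}$ is credible at $p_j$.

Naming $j$ therefore earns $p_j+R(M-i-j)$. By Lemma~\ref{lem:support}(i), this
is at most $R(M)$, with equality for a leaf. So the auctioneer may name any
leaf. All prices and utilities are then those of $(\mu,p)$ and all priced slots
are sold, so play yields a minimum-price outcome.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:main}(b)]
Fix an admissible equilibrium. Submarkets of $M$ are nondegenerate. By
induction, the continuation after $l$ wins $j$ yields the minimum-price outcome
of $M-l-j$. Consider any slot $j$ that the auctioneer might name first. Let $l$
be the winner, $q$ the price, and $i$ the holder of $j$ under $\mu$.

\medskip\noindent{\em Step 1: no choice earns more than $R(M)$.}
By (E3) and Lemma~\ref{lem:cap}, $q\leq p_j$. If $i\notin\{0,l\}$, then (E2)
gives
\begin{equation} \label{eq:unharmed}
U_i(M-l-j)\geq u_i(j,q)\geq u_i(j,p_j)=U_i(M).
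\end{equation}
So Lemma~\ref{lem:compare} applies to $M-l-j$ in every case. No later price
exceeds its value in $p$, and no remaining bidder $k$ gets less than $U_k(M)$.

\medskip\noindent{\em Step 2: if $j$ is a leaf, then $l=i$ and revenue is
$R(M)$.}
Suppose first that $i=0$. Then $q=p_j=0$, and by nondegeneracy nobody demands
$j$. If $l\neq0$ and $k$ is the runner-up, then (E1) and
Lemma~\ref{lem:compare} give $u_l(j,0)\geq U_l(M-k-j)\geq U_l(M)$. So $l$
demands $j$, a contradiction.

Now suppose that $i\neq0$ and $l\neq i$. Release $l$ (do nothing if $l=0$).
Bidder $i$ supports no slot, so she is not moved. The priced slots other than
$j$ are thus matched to bidders other than $i$ and $l$. By
Lemma~\ref{lem:bargain}, $U_i(M-l-j)$ is at most the utility of $i$'s best
option other than $j$ at prices $p$. By nondegeneracy she demands only $j$, so
this is less than $U_i(M)$, contradicting (\ref{eq:unharmed}).

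Hence $l=i$. If $p_j>0$, then (E2) and Lemma~\ref{lem:support}(ii) give
$q\geq w_{s(j),i}=p_j$. So $q=p_j$, and revenue is $R(M)$ by
Lemma~\ref{lem:support}(i).

\medskip\noindent{\em Step 3: if $j$ is not a leaf, revenue is less than
$R(M)$.}
Otherwise, by Step 1, $p(M-l-j)$ is the restriction of $p$. No remaining bidder
is worse off, so each remaining bidder $k$ has demand set $D_k\setminus\{j\}$.

Let $e=1$ if $p_j>0$ and $e=0$ otherwise. In passing from $M$ to $M-l-j$, the
right side of (\ref{eq:count}) falls by $e$. Slot $j$ is demanded by $1+e$
bidders: its holder, and its supporter if it is priced. Each of them supports
some slot, and so demands at least two options. The term of each on the left
side of (\ref{eq:count}) therefore falls by at least one, whether she leaves or
stays. No term rises, so the left side falls by at least $1+e$. Since
(\ref{eq:count}) is an equality in $M$, it fails in $M-l-j$, which is
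impossible.

\medskip
The auctioneer therefore names a leaf, and it is allocated as in $\mu$ at price
$p_j$. The restrictions of $(\mu,p)$ and of the forest are a minimum-price
outcome and a forest for the remaining market. By induction the outcome is
$(\mu,p)$, and the slots are sold by repeatedly removing leaves. These orders
are exactly the price support orderings. Each of them occurs, because the
construction in part (a) allows any leaf in each round. The last sentence of
the theorem follows from Lemma~\ref{lem:generic}.
\end{proof}

\subsection*{Proofs for Section \ref{sec:fixed}}

In a quasilinear market, $w_{k,l}=v_{k,j}-V_{k,l}$. By (E1), a bidder's utility
from any round on is at least $V_{k,l}$ for some $l\neq k$. So any lower bound
that she can secure by waiting holds in earlier rounds too. We will use three
consequences of (E1)--(E3).

\begin{itemize}[itemsep=2pt]
\item Utilities are nonnegative, so $w_{k,l}\leq v_{k,j}$, with equality when
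$j$ is the last slot for which $k$ is eligible. A bidder whose willingness is
negative against everyone, such as an ineligible bidder, cannot win and belongs
to no set that is credible at a positive price. We ignore such bidders.
\item If only $k$ and $l$ are left to consider and $l$ wins at a positive price
$q$, then $q=w_{k,l}\leq w_{l,k}$.
\item If, in every continuation, no rival of $k$ has willingness above
$c\geq0$ for slot $j$, then $k$ obtains at least $v_{k,j}-c$. Indeed, the price
of $j$ is at most $c$, and by (E2) she does at least as well as by paying it.
We say that she is {\em sure of} this utility.
\end{itemize}

In Table~\ref{tab:main}, once bidder 5 has left, any $a_t$ whose slot $z_t$ is
still to be sold is sure of $10$. She therefore takes $z_t$, has negative
willingness for slot 2, and can be ignored.

\begin{lemma} \label{lem:free}
Suppose bidder 5 has won $z_t$, and write $a=a_t$. Suppose bidders
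$r,1,2,3,4,a$ remain, and every other remaining bidder is some $a_{t'}$ whose
slot is still to be sold. If slots $5,4,3,2,1$ remain and will be sold in that
relative order, then $a$ obtains slot 2 for free.
\end{lemma}

\begin{proof}
We make two observations. First, slot 2 is the only slot left for $a$, so
anyone else who buys it pays at least $10-2\delta$. Bidder 2 is therefore
willing to pay at least $10-2\delta$ for slot 3, and she wins it. In
particular, bidder 3 gets nothing unless she wins slot 4.

Second, if bidder 4 wins slot 5 or slot 4 while $r$ is present, then $r$ gets
nothing. In that event bidder 1's only rival for slot 1 is $r$, so she is sure
of $9$. She buys neither slot 4, which is worth $5$, nor slot 2, which would
leave her at most $2\delta$. So she is present for slot 1 and wins it.

Now suppose that $r$ wins slot 5, and consider the round for slot 4.
\begin{itemize}[itemsep=2pt]
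\item If bidder 1 wins, then $a$ gets slot 2 for free and bidder 4 gets slot 1
for free.
\item If bidder 3 wins, then bidder 1 would get only $\delta$ by competing with
bidder 4 for slot 1. She is willing to pay $10-\delta$ for slot 2, so she beats
$a$ and has utility $2\delta$. Again bidder 4 gets slot 1 for free.
\end{itemize}
In this round we therefore have
\[ w_{1,3}=5-2\delta, \qquad w_{3,4}=2, \qquad w_{4,1}=w_{4,3}=\delta,
\qquad w_{4,0}\geq\delta. \]
Bidder 3 cannot win, since by (E2) she would pay more than her value. Bidder 4
cannot win, since she would pay at least $2$ with bidder 1 or 3 as runner-up,
contrary to (E1). The slot cannot stay empty, since $w_{4,0}>0$. So bidder 1
wins. Thus, if $r$ wins slot 5, then $a$ gets slot 2 for free and bidder 4 has
utility $10-\delta$.

It remains to show that $r$ wins slot 5. In that round, $w_{4,r}=\delta$ by the
previous paragraph, and $w_{r,4}=2\delta$ by the second observation. So bidder
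4 does not win. If the slot stays empty, (E2) requires $V_{4,0}\geq10$, so
bidder 4 goes on to win slot 4. The second observation then gives
$w_{r,0}=2\delta>0$, contrary to (E2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:fixed}]
The allocation in the caption of Table~\ref{tab:main}, with every price equal
to $1$, is a Walrasian equilibrium. The indicated forest shows that these
prices are minimum, by Fact~\ref{fact}. Any efficient allocation gives each
bidder an option she demands at these prices. This forces $z_t$ to go to $a_t$,
and then slot $i$ to bidder $i$ for $i=5,\ldots,1$. So the efficient allocation
is unique.

Fix an order and an efficient admissible equilibrium. Let $\pi_j$ be the price
of slot $j$ on the equilibrium path. A slot $z_t$ that is sold after slot 5 has
only one eligible bidder, so its price is zero. Consider a slot $z_t$ that is
sold before slot 5, at a positive price $q$. Only $a_t$ and bidder 5 are
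eligible for it, so in that round
\begin{equation} \label{eq:leafprice}
q=w_{5,a_t}=10-(10-\pi_5)=\pi_5 \qquad\text{and}\qquad q\leq w_{a_t,5}.
\end{equation}

\noindent{\em Case 1: slots $5,4,3,2,1$ are sold in that relative order.}
Lemma~\ref{lem:free} gives $w_{a_t,5}=2\delta$, so $q\leq2\delta$.

\medskip\noindent{\em Case 2: they are not.}
Let $c\in\{1,2,3,4\}$ be the largest index such that slot $c$ is sold before
slot $c+1$. By (\ref{eq:leafprice}) it suffices to prove $\pi_5\leq2\delta$.
Suppose instead that $\pi_5>2\delta$. A set that is credible at $\pi_5$ in the
round for slot 5 cannot contain $r$, so it is $\{4,5\}$. Thus bidder 4 is
present, $c\leq3$, and $\pi_5\leq w_{4,5}=\pi_4$. We will reach a contradiction
by showing that $\pi_4=0$.

Consider the round for slot 4. Bidder 5 has left, and the eligible bidders are
among $1$, $3$ and $4$. Suppose bidder 3 is present, so that $c\leq2$. We claim
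that $w_{3,4}=w_{3,1}=0$.

We have $w_{3,4}=\pi_3$. If $c=2$, bidder 3 has no rival for slot 3, so
$\pi_3=0$. If $c=1$, bidders 1 and 5 both leave before slot 2 is sold, so
$\pi_2=0$. Bidder 2's willingness for slot 3 against bidder 3 is then zero, and
again $\pi_3=0$.

Next suppose that bidder 1 wins slot 4. If bidder 2 has already left, bidder 3
gets slot 3 for free. Otherwise slot 2 is still to be sold, and bidder 2 has no
rival for it, so she is sure of $10$. If slot 3 is sold before slot 2, she has
no positive willingness for slot 3. If slot 2 is sold first, she takes it,
since slot 3 would cost her $2$. In each case bidder 3 gets slot 3 for free, so
$w_{3,1}=0$. This proves the claim.

Whether or not bidder 3 is present, a set that is credible at a positive price
for slot 4 must therefore be $\{1,4\}$. But if bidder 1 is present and bidder 4
wins, bidder 1 is sure of $9$ from slot 1, so $w_{1,4}<0$. There is no such
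set, and $\pi_4=0$, as required.

\medskip
Every $z_t$ therefore sells for at most $2\delta<1$, which gives (a). The other
five slots sell for at most $10$ each. The ratio of revenue to VCG revenue is
at most $(50+2\delta N)/(N+5)$, which gives (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ctr}]
Take $N=1$ and call $z_1$ slot 6. For each slot $j$, add seven {\em house
bidders}, who have value $0$ for $j$ and $-1$ for the other slots. Then add the
premium $c_j=C+20(6-j)$ to every bidder's value for slot $j$, where $C$ is
large.

Each bidder's values now decrease strictly in $j$ and lie in $[C-1,C+110]$.
With per-click value $C+110$ for everyone, all click-through-rates lie in
$[1-\epsilon,1]$ once $C$ is large enough. The VCG result has the same
allocation and forest as before, with prices $c_j+1$.

Fix an order and an admissible equilibrium. We claim that in every subgame,
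each remaining slot $j$ sells for at least $c_j$. By induction this holds in
all later rounds, so house bidders have continuation utility zero. At most five
bidders have left, so some house bidder for the current slot $j$ is present and
does not win. Her willingness is $c_j$, and (E2) proves the claim.

It follows that a house bidder can win slot $j$, be its runner-up, or belong to
a set that is credible at its price, only if that price is exactly $c_j$. Now
subtract $c_j$ from the price and from every willingness in each round for $j$,
and read a win by a house bidder as leaving the slot empty. To define the
continuation after an empty slot, use the house bidder who wins, or else the
one who is runner-up, or else any house bidder for $j$.

This assigns an outcome to every round of the fixed-order game for
Table~\ref{tab:main}, and these outcomes satisfy (E1)--(E3). The proof of
Theorem~\ref{the:fixed} uses nothing more. So if the allocation is efficient,
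slot 6 sells for at most $c_6+2\delta$, which is below its VCG price.
\end{proof}

\end{document}
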